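\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newcommand{\bA}{\mathbf{A}} \newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}} \newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}} \newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}} \newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}} \newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}} \newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}} \newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}} \newcommand{\bbR}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}} \newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}} \newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}} \newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
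\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Analysis of Generalized Eigenvalue Problems\\ with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Li, and Chen showed that a leading generalized eigenvector in the range of an $L$-Lipschitz generative model with $k$ inputs can be estimated from $m$ observations with error roughly $\sqrt{(k\log L)/m}$, and that their projected Rayleigh flow method (PRFM) reaches this accuracy at a linear rate. We give short, self-contained proofs of both results. Up to noise and a second-order term, a PRFM step is a projected power step for one symmetric matrix, of which the signal is an ordinary eigenvector. A spectral norm bound therefore replaces the three auxiliary lemmas of the original convergence proof, and one noise estimate serves both theorems. The argument needs a weaker hypothesis and gives a contraction factor that is never worse.
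\end{abstract}

\section{Introduction}

Many procedures in multivariate statistics, among them discriminant analysis and canonical correlation analysis, amount to solving a generalized eigenvalue problem (GEP)
\[
  \bA\bv_i=\lambda_i\bB\bv_i,\qquad \lambda_1\ge\dots\ge\lambda_n,
\]
with $\bA\in\bbR^{n\times n}$ symmetric and $\bB\in\bbR^{n\times n}$ positive definite. The target is the direction of $\bv_1$, and the data are estimates $\hat\bA=\bA+\bE$ and $\hat\bB=\bB+\bF$ built from $m$ observations. The population and empirical Rayleigh quotients are
\[
  \rho(\bu)=\frac{\bu^\top\bA\bu}{\bu^\top\bB\bu},\qquad
  \hat\rho(\bu)=\frac{\bu^\top\hat\bA\bu}{\bu^\top\hat\bB\bu}.
\]

When $m\ll n$, some prior on the target is needed. Liu, Li, and Chen~\cite{LLC} place it in the range $\calR(G)$ of a generative model $G$ and study the generative GEP (GGEP)
\begin{equation}\label{eq:ggep}
  \max_{\bu}\ \hat\rho(\bu)\quad\text{s.t.}\quad \bu\in\calR(G),\ \ \bu^\top\hat\bB\bu\ne0.
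\end{equation}
Their main theorem~\cite[Theorem~3.3]{LLC} says that an iteration for this problem, the projected Rayleigh flow method (PRFM), converges linearly down to the statistical error. A companion result~\cite[Theorem~3.1]{LLC} bounds the error of an exact maximizer. The purpose of this paper is to simplify both proofs.

\subsection{Related Work}

We group the earlier work by the part of the argument to which it contributes.

\textbf{Structured GEPs:} The closest work is~\cite{LLC}, from which we take the model, the algorithm, and the statements to be proved. We know of no other proof of its theorems. PRFM is modeled on the truncated Rayleigh flow of Tan et al.~\cite{TWLZ} for sparse signals. The analysis there restricts $(\hat\bA,\hat\bB)$ to small supports, a step that is unavailable for a general $\calR(G)$.

\textbf{Constrained PCA:} For $\hat\bB=\bB=\bI$, projected power methods have been analyzed for convex cones~\cite{YN}, unions of subspaces~\cite{WLP}, and generative priors~\cite{GPCA}. Our treatment of the projection follows the one-step lemma of Liu et al.~\cite{GPCA}, whose contraction factor is twice an eigenvalue ratio divided by the current correlation with the signal. For exact maximizers we follow the curvature argument of Vu and Lei~\cite{VL}. The use of nets for Lipschitz generative priors goes back to Bora et al.~\cite{BJPD}.

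\textbf{Classical tools:} In numerical linear algebra it is well known that the local speed of gradient-type eigensolvers is governed by the ordinary spectrum of $\bA-\lambda_1\bB$; see Golub and Ye~\cite{GY}. Our bound on this spectrum is a case of Ostrowski's theorem~\cite[Theorem~4.5.9]{HJ}, and we prove it directly. Replacing a ratio by a difference is the standard device of fractional programming~\cite{Din}.

\subsection{Contributions}

\begin{itemize}
\item We prove the convergence theorem for PRFM from a one-step identity, Eq.~\eqref{eq:identity}. Our version (Theorem~\ref{thm:prfm}) has a weaker hypothesis and a rate at least as good, and it yields the original as Corollary~\ref{cor:llc}. Remark~\ref{rem:T0} explains a necessary correction to the original wording when the starting point is already within the statistical error.
\item We deduce the guarantee for exact maximizers (Theorem~\ref{thm:opt}) from the same lemmas in one chain of inequalities.
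\end{itemize}
The only outside result used, beyond elementary linear algebra, is the volumetric bound on nets of a Euclidean ball.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the positive semidefinite order. The unit sphere of $\bbR^n$ is $\calS^{n-1}$, and $B^k(r)$ is the closed ball of radius $r$ about the origin of $\bbR^k$. We set $\calR(G)=G(B^k(r))$, and $\calP_G(\by)$ is any point of $\calR(G)$ nearest to $\by$. The condition number of $\bB$ is $\kappa=\lambda_{\max}(\bB)/\lambda_{\min}(\bB)$. The symbol $\lesssim$ hides a factor that depends only on $\max_i|\lambda_i|$, $\lambda_{\min}(\bB)$, $\lambda_{\max}(\bB)$, and the absolute constants in the assumptions.

\section{Preliminary}

This section recalls the setting of~\cite{LLC} and explains where our argument departs from the original one.

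\subsection{Setup and Main Assumptions}

The vectors $\bv_1,\dots,\bv_n$ are taken to be $\bB$-orthonormal, and the signal is $\bv=\bv_1/\|\bv_1\|$ (denoted $\bv^*$ in~\cite{LLC}).

\begin{assumption}\label{as:G}
The map $G:B^k(r)\to\calS^{n-1}$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:gap}
We have $\lambda_1>\lambda_2$ and $\bv\in\calR(G)$.
\end{assumption}

\begin{assumption}\label{as:pert}
For an absolute constant $C$, each $\bX\in\{\bE,\bF\}$ satisfies $\|\bX\|\le Cn/m$. Moreover, given finite sets $S_1,S_2\subset\bbR^n$ with $|S_1||S_2|\ge2$ and $m=\Omega(\log(|S_1||S_2|))$,
\[
  |\bs_1^\top\bX\bs_2|\le C\sqrt{\frac{\log(|S_1||S_2|)}{m}}\,\|\bs_1\|\,\|\bs_2\|
  \qquad(\bs_1\in S_1,\ \bs_2\in S_2).
\]
\end{assumption}

Throughout, $\delta\in(0,1)$ and $m$ satisfy the conditions of~\cite{LLC}, and $\eps$ denotes the statistical rate:
\begin{equation}\label{eq:scaling}
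  \delta=O\Big(\frac kn\log\frac{4Lr}{\delta}\Big),\qquad
  m=\Omega\Big(k\log\frac{4Lr}{\delta}\Big),\qquad
  \eps:=\sqrt{\frac{k\log(4Lr/\delta)}{m}}.
\end{equation}
The first condition says that $\delta n/m=O(\eps^2)$. The second says that $\eps$ is below a small constant, which for us depends on the matrices only through $\lambda_{\min}(\bB)$.

\begin{remark}
In statistical models, Assumption~\ref{as:pert} holds with high probability for sets fixed in advance, and we apply it to just one such pair. (Imposing it on all pairs of singletons would force $\bE=\bF=0$.) As is implicit in~\cite{LLC}, we take $\delta\le Lr$, and the starting point $\bu_0$ of PRFM is a unit vector. It may be any point of $\calR(G)$, or a fixed vector outside $\calR(G)$. We do not need $\bE$ or $\bF$ to be symmetric.
\end{remark}

\subsection{Discussion on the Simplifications Compared to~\cite{LLC}}

Our proofs are organized around the two matrices
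\[
  \bM=\lambda_1\bB-\bA,\qquad \bP=\bI-\bv\bv^\top .
\]
The facts that $\bM\bv=0$ and that $\lambda_1-\rho(\bu)$ is of second order in $\bu-\bv$ are already used in~\cite{LLC}. The differences are as follows.

\begin{itemize}
\item In~\cite[Lemmas~C.1--C.3]{LLC}, $\bM$ is compared with the identity. This leaves a correction involving the $\bv_1$-coordinate in the non-orthogonal basis $(\bv_i)$, which is carried through a polarization argument and then estimated separately. We compare $\bM$ with $\bP$, which has the same kernel. No correction arises, and a bound on $\|\bP-\eta\bM\|$ is all that the linear part of the step requires.

\item The coordinate estimate in~\cite{LLC} is also applied to the next iterate, so that proof relies on the monotonicity of $\bu_t^\top\bv$, by an induction that is omitted there. In our proof the component of $\bu_t$ along $\bv$ is kept exactly, and it supplies the left-hand side of the error recursion. Nothing about the next iterate is assumed, and monotonicity comes out as a consequence.

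\item For exact maximizers,~\cite{LLC} cross-multiplies two Rayleigh quotients and bounds six products of quadratic forms. We collect all of the noise, including that in $\hat\rho$, into one matrix $\bN_\bu$. It is bounded once, for both theorems.
\end{itemize}

\section{Main Results}

We begin with the guarantee for exact maximizers, which is~\cite[Theorem~3.1]{LLC}. It is proved in Appendix~\ref{app:opt}.

\begin{theorem}\label{thm:opt}
Under Assumptions~\ref{as:G}--\ref{as:pert} and Eq.~\eqref{eq:scaling}, every maximizer $\hat\bu$ of Eq.~\eqref{eq:ggep} satisfies
\[
  \min\{\|\hat\bu-\bv\|,\|\hat\bu+\bv\|\}\le C_1\eps,
\]
where $C_1$ depends only on $\bA$ and $\bB$.
\end{theorem}

We turn to PRFM, recalled in Algorithm~\ref{alg:prfm}. As in~\cite{LLC}, the projection is exact.

\begin{algorithm}[h]
\caption{Projected Rayleigh Flow Method (PRFM) of~\cite{LLC}}\label{alg:prfm}
Given a step size $\eta>0$ and a starting point $\bu_0$, compute for $t=0,1,2,\dots$
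\[
  \bu_{t+1}=\calP_G\Big(\bu_t+\eta\big(\hat\bA-\hat\rho(\bu_t)\hat\bB\big)\bu_t\Big).
\]
\end{algorithm}

Write $e_t=\|\bu_t-\bv\|$ and
\begin{gather*}
  \gamma_1=\eta(\lambda_1-\lambda_2)\lambda_{\min}(\bB),\qquad
  \gamma_2=\eta(\lambda_1-\lambda_n)\lambda_{\max}(\bB),\\
  q=\max\{1-\gamma_1,\ \gamma_2-1\},\qquad \beta=\kappa\gamma_2 .
\end{gather*}
Note that $0<\gamma_1\le\gamma_2\le\beta$, and hence $q\ge0$. The next theorem is proved in Appendix~\ref{app:prfm}.

\begin{theorem}\label{thm:prfm}
Under Assumptions~\ref{as:G}--\ref{as:pert} and Eq.~\eqref{eq:scaling}, suppose that
\begin{equation}\label{eq:mu}
  \mu:=2q+3\beta e_0<1 .
\end{equation}
Then there is an integer $T_0$ with
$0\le T_0\le\big\lceil\frac{9}{1-2q}\log\frac{m}{k\log(4Lr/\delta)}\big\rceil$
such that $e_0>e_1>\dots>e_{T_0}$ and
\begin{equation}\label{eq:conclusion}
  e_t\le\mu^te_0+C_2\eps\quad(t\le T_0),\qquad\qquad e_t\le C_2\eps\quad(t\ge T_0),
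\end{equation}
where $C_2$ depends only on $\bA$, $\bB$, and $\eta$.
\end{theorem}

The hypothesis and the rate of~\cite[Theorem~3.3]{LLC} are recovered as follows.

\begin{corollary}\label{cor:llc}
Let $\nu_0=\bu_0^\top\bv$, $c_0=(\gamma_2-\gamma_1)/2$, and
\[
  b_0=2-\gamma_1-\gamma_2+\gamma_1(2\kappa-1-\nu_0)+3\gamma_2\kappa\sqrt{2(1-\nu_0)}.
\]
In place of Eq.~\eqref{eq:mu}, suppose that
\[
  \gamma_1+\gamma_2<2\qquad\text{and}\qquad
  \bar\mu:=\frac{b_0+\sqrt{c_0(1-c_0)}}{1-c_0}<1 .
\]
Then $\mu\le\bar\mu$, so the conclusions of Theorem~\ref{thm:prfm} hold with $\bar\mu$ in place of $\mu$.
\end{corollary}

\begin{proof}
Since $\gamma_1+\gamma_2<2$, we have $q=1-\gamma_1$, $0\le c_0<1$, and $b_0\ge0$. The inequality $4c_0(1-c_0)\le1$ gives $\sqrt{c_0/(1-c_0)}\ge2c_0$. As $e_0=\sqrt{2(1-\nu_0)}$,
\begin{equation}\label{eq:compare}
  \bar\mu\ \ge\ b_0+2c_0\ =\ 2q+3\beta e_0+\gamma_1(2\kappa-1-\nu_0)\ \ge\ \mu. \qedhere
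\end{equation}
\end{proof}

\begin{remark}
Condition~\eqref{eq:mu} is strictly weaker than the original one. By Eq.~\eqref{eq:compare}, the hypotheses of Corollary~\ref{cor:llc} imply $2\gamma_1(2-\kappa)>1$ with $\gamma_1<1$, and hence $\kappa<3/2$. Theorem~\ref{thm:prfm} also covers, for example, $\lambda_2=\lambda_n$ and $\kappa=2$: the step size with $\gamma_1=2/3$ gives $q=1/3$.
\end{remark}

\begin{remark}\label{rem:T0}
In~\cite{LLC}, $T_0$ is said to be positive. By Eq.~\eqref{eq:conclusion}, ours is positive whenever $e_0>C_2\eps$. If it is zero, both bounds in Eq.~\eqref{eq:conclusion} also hold with $T_0=1$, and the only claim in question is $e_1\le e_0$. That claim holds without noise, because the proof of Lemma~\ref{lem:step} then works with $D=0$. With noise it can be false. Take a unit vector $\bw\perp\bv$, let $G(z)=\bv\cos z+\bw\sin z$ on $[-1,1]$, and set
\[
  \bA=\bv\bv^\top,\quad \hat\bB=\bB=\bI,\quad \bE=a(\bv\bw^\top+\bw\bv^\top),\quad \eta=\tfrac34,\quad \bu_0=\bv .
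\]
For small $a>0$ the assumptions hold and $\bar\mu=1/2$. However, $\bu_1$ is the normalization of $\bv+\eta a\bw$, so $e_1>0=e_0$.
\end{remark}

\section{Conclusion and Future Work}

Both guarantees for GGEP follow from a comparison of $\lambda_1\bB-\bA$ with the orthogonal projector onto $\bv^\perp$, together with one uniform noise bound. Like the original analysis, ours is local and assumes exact projections. It also requires $q<1/2$, which limits $\gamma_2/\gamma_1$ to be less than $3$. It would be useful to know which properties of $\calR(G)$ allow this restriction to be lifted.

\begin{thebibliography}{99}

\bibitem{BJPD} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis. Compressed sensing using generative models. In \emph{ICML}, 2017.

\bibitem{Din} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498, 1967.

\bibitem{GY} G.~H. Golub and Q.~Ye. An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems. \emph{SIAM J. Sci. Comput.}, 24(1):312--334, 2002.

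\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 2nd edition, 2013.

\bibitem{LLC} Z.~Liu, W.~Li, and J.~Chen. Generalized eigenvalue problems with generative priors. In \emph{NeurIPS}, 2024. arXiv:2411.01326.

\bibitem{GPCA} Z.~Liu, J.~Liu, S.~Ghosh, J.~Han, and J.~Scarlett. Generative principal component analysis. In \emph{ICLR}, 2022. arXiv:2203.09693.

\bibitem{TWLZ} K.~M. Tan, Z.~Wang, H.~Liu, and T.~Zhang. Sparse generalized eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow. \emph{J. R. Stat. Soc. B}, 80(5):1057--1086, 2018. arXiv:1604.08697.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{VL} V.~Q. Vu and J.~Lei. Minimax rates of estimation for sparse PCA in high dimensions. In \emph{AISTATS}, 2012. arXiv:1202.0786.

\bibitem{WLP} G.~Wang, M.~Lou, and A.~Pananjady. Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535, 2023.

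\bibitem{YN} Y.~Yi and M.~Neykov. Non-sparse PCA in high dimensions via cone projected power iteration. arXiv:2005.07587, 2020.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:opt} (Guarantee for Exact Maximizers)}\label{app:opt}

\subsection{Auxiliary Lemmas for Both Theorems}

The first lemma contains our only use of the generalized eigenbasis.

\begin{lemma}\label{lem:M}
Let $g_1=(\lambda_1-\lambda_2)\lambda_{\min}(\bB)$ and $g_2=(\lambda_1-\lambda_n)\lambda_{\max}(\bB)$. Then
\[
  g_1\bP\preceq\bM\preceq g_2\bP .
\]
\end{lemma}

\begin{proof}
For $\bx=\sum_if_i\bv_i$ we have $\bx^\top\bM\bx=\sum_{i\ge2}(\lambda_1-\lambda_i)f_i^2$. The sum
\[
  \sum_{i\ge2}f_i^2=\min_{s\in\bbR}\,(\bx-s\bv)^\top\bB(\bx-s\bv)
\]
lies between $\lambda_{\min}(\bB)$ and $\lambda_{\max}(\bB)$ times $\min_s\|\bx-s\bv\|^2=\bx^\top\bP\bx$.
\end{proof}

The second lemma contains our only use of Assumption~\ref{as:pert}. Let $\calK=\calR(G)\cup(-\calR(G))\cup\{\bu_0\}$, a set of unit vectors. For Theorem~\ref{thm:opt}, take $\bu_0=\bv$.

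\begin{lemma}\label{lem:noise}
There is a constant $C_0\lesssim1$ such that, for every $\bu\in\calK$, we have $\bu^\top\hat\bB\bu>0$ and the matrix
\[
  \bN_\bu:=\big(\hat\bA-\hat\rho(\bu)\hat\bB\big)-\big(\bA-\rho(\bu)\bB\big)
\]
satisfies
\[
  |(\bw-\bv)^\top\bN_\bu\,\bx|\le C_0\eps\|\bw-\bv\|
  \qquad\text{for all }\bx,\bw\in\calK\text{ with }\|\bw-\bv\|\ge\eps .
\]
The same bound holds for $\bN_\bu^\top$.
\end{lemma}

\begin{proof}
The ball $B^k(r)$ contains a $(\delta/L)$-net with at most $(1+2Lr/\delta)^k$ points~\cite[Corollary~4.2.13]{Ver}. Take its images under $G$ and $-G$, add $\bv$, and add $\bu_0$ if $\bu_0\notin\calR(G)$. This gives a $\delta$-net $\calN\subseteq\calK$ of $\calK$. The set $S=\calN\cup(\calN-\bv)$ has at most $4(3Lr/\delta)^k+4\le(4Lr/\delta)^{2k}$ points. By Assumption~\ref{as:pert} with $S_1=S_2=S$ and by Eq.~\eqref{eq:scaling}, every $\bX\in\{\bE,\bF,\bE^\top,\bF^\top\}$ satisfies
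\[
  |\bs_1^\top\bX\bs_2|\lesssim\eps\|\bs_1\|\|\bs_2\|\quad(\bs_1,\bs_2\in S),
  \qquad \delta\|\bX\|\lesssim\eps^2 .
\]
Let a bar denote a nearest point of $\calN$. Since $\bv\in\calN$, we have $\|\bar\bw-\bw\|\le\|\bv-\bw\|$, so $\|\bar\bw-\bv\|\le2\|\bw-\bv\|$. Therefore
\begin{align}
  |\bu^\top\bX\bu|&\le|\bar\bu^\top\bX\bar\bu|+2\delta\|\bX\|\lesssim\eps,\label{eq:quad}\\
  |(\bw-\bv)^\top\bX\bx|&\le|(\bar\bw-\bv)^\top\bX\bar\bx|+3\delta\|\bX\|\lesssim\eps\|\bw-\bv\|,\label{eq:bil}
\end{align}
where the last step uses $\eps\le\|\bw-\bv\|$. As $\eps$ is small, Eq.~\eqref{eq:quad} gives $\bu^\top\hat\bB\bu\ge\lambda_{\min}(\bB)/2$. Since $|\rho(\bu)|\le\max_i|\lambda_i|$, it then gives
\[
  |\hat\rho(\bu)-\rho(\bu)|=\frac{|\bu^\top(\bE-\rho(\bu)\bF)\bu|}{\bu^\top\hat\bB\bu}\lesssim\eps,
\]
and in particular $|\hat\rho(\bu)|\lesssim1$. Finally,
$\bN_\bu=\bE-\hat\rho(\bu)\bF-(\hat\rho(\bu)-\rho(\bu))\bB$.
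Eq.~\eqref{eq:bil} handles the first two terms and their transposes, and the third has spectral norm $\lesssim\eps$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:opt}}

Choose $\bw\in\{\hat\bu,-\hat\bu\}\subseteq\calK$ with $\bw^\top\bv\ge0$, and let $e=\|\bw-\bv\|$. We may assume $e\ge\eps$. Note that $\bw^\top\bP\bw=1-(\bw^\top\bv)^2\ge1-\bw^\top\bv=e^2/2$.

Since $\rho(\bv)=\lambda_1$, we have $\hat\bA-\hat\rho(\bv)\hat\bB=\bN_\bv-\bM$. The quadratic form of this matrix vanishes at $\bv$. It is nonnegative at $\bw$, because $\hat\rho(\bw)=\hat\rho(\hat\bu)\ge\hat\rho(\bv)$ and $\bw^\top\hat\bB\bw>0$. Using $\bM\bv=0$ and the two lemmas,
\[
  \frac{g_1e^2}{2}\le\bw^\top\bM\bw\le\bw^\top\bN_\bv\bw-\bv^\top\bN_\bv\bv
  =(\bw-\bv)^\top\big(\bN_\bv\bw+\bN_\bv^\top\bv\big)\le2C_0\eps e .
\]
The theorem follows with $C_1=\max\{1,4C_0/g_1\}$. \qed

\section{Proof of Theorem~\ref{thm:prfm} (Guarantee for Algorithm~\ref{alg:prfm})}\label{app:prfm}

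Let $R=(1-2q)/(3\beta)$. Condition~\eqref{eq:mu} gives $q<1/2$ and $e_0<R$. Hence $\beta\ge\gamma_1\ge1-q>1/2$, and so $R<2/3$. All iterates lie in $\calK$ and are well defined, by Lemma~\ref{lem:noise}.

\subsection{Auxiliary Lemma for Theorem~\ref{thm:prfm}}

\begin{lemma}\label{lem:step}
Let $D=1+3\eta C_0$. If $e_t\le R$, then
\[
  e_{t+1}\le\big(2q+\tfrac83\beta e_t\big)e_t+D\eps .
\]
\end{lemma}

\begin{proof}
We may assume $e_{t+1}\ge\eps$. Write $\bu=\bu_t$, $\bw=\bu_{t+1}$, and $\nu=\bu^\top\bv=1-e_t^2/2$. Since $\bu=\nu\bv+\bP\bu$ and $\bA-\rho(\bu)\bB=-\bM+(\lambda_1-\rho(\bu))\bB$, the vector that PRFM projects is
\begin{equation}\label{eq:identity}
  \by=\nu\bv+(\bP-\eta\bM)\bu+\frac{\eta\,\bu^\top\bM\bu}{\bu^\top\bB\bu}\,\bB\bu+\eta\bN_\bu\bu .
\end{equation}
Lemma~\ref{lem:M} gives $(1-\gamma_2)\bP\preceq\bP-\eta\bM\preceq(1-\gamma_1)\bP$, so $\|\bP-\eta\bM\|\le q$. This matrix annihilates $\bv$, so the second term has norm at most $qe_t$. The same lemma gives $0\le\eta\,\bu^\top\bM\bu\le\gamma_2\|\bP\bu\|^2\le\gamma_2e_t^2$, so the third term has norm at most $\beta e_t^2$.

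The vectors $\bw$ and $\bv$ have unit length, and $\|\by-\bw\|\le\|\by-\bv\|$ because $\bv\in\calR(G)$. Thus $(\bw-\bv)^\top\by\ge0$. Substituting Eq.~\eqref{eq:identity}, and using $(\bw-\bv)^\top\bv=-e_{t+1}^2/2$ and Lemma~\ref{lem:noise}, we obtain
\begin{equation}\label{eq:key}
  \frac{\nu}{2}\,e_{t+1}^2\le\big(qe_t+\beta e_t^2+\eta C_0\eps\big)\,e_{t+1}.
\end{equation}
It remains to divide by $\nu e_{t+1}/2$. From $e_t<2/3$ and $\beta>1/2$ we get $\nu>2/3$ and $1-\nu=e_t^2/2\le\frac23\beta e_t$. The number $s=2q+\frac83\beta e_t$ is at most $1$, so $\nu s\ge s-(1-\nu)\ge2q+2\beta e_t$. Eq.~\eqref{eq:key} therefore gives $e_{t+1}\le se_t+3\eta C_0\eps$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:prfm}}

Set
\[
  \sigma=\frac{1-2q}{9},\qquad \tau=\frac{2D\eps}{\sigma},\qquad C_2=\frac{4D}{\sigma R},
\]
so that $2q+\frac83\beta R=1-\sigma$ and $C_2\eps=2\tau/R\ge\tau\ge\eps$. If $\tau>R$, then $e_t\le2<C_2\eps$ for all $t$, and $T_0=0$ works. Assume now that $\tau\le R$. Whenever $e_t\le R$, Lemma~\ref{lem:step} gives
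\begin{equation}\label{eq:rec}
  e_{t+1}\le(1-\sigma)e_t+\frac{\sigma\tau}{2}\le\Big(1-\frac\sigma2\Big)\max\{e_t,\tau\}\le R .
\end{equation}
By induction, this holds for every $t$.

Let $T_0$ be the first $t$ with $e_t\le\tau$. By Eq.~\eqref{eq:rec}, each step before $T_0$ multiplies the error by at most $1-\sigma/2$. This proves strict monotonicity. As $e_0<1$ and $\tau\ge\eps$, it also proves $T_0\le\lceil(2/\sigma)\log(1/\eps)\rceil$, which is the stated bound. For $t\ge T_0$, Eq.~\eqref{eq:rec} keeps $e_t\le\tau\le C_2\eps$.

Finally, for $t<T_0$ we have $e_t\le e_0<R$, so the factor $2q+\frac83\beta e_t$ in Lemma~\ref{lem:step} is at most $\min\{\mu,1-\sigma\}$. Summing a geometric series gives
\[
  e_t\le\mu^te_0+\frac{D\eps}{\sigma}\le\mu^te_0+C_2\eps\qquad(t\le T_0),
\]
which is the remaining assertion. \qed

\end{document}
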